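# Sparse discriminant analysis beyond elliptical contours: minimax rates for imbalanced and heavy-tailed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse discriminant methods estimate Fisher's direction, which is optimal for elliptical classes with a common shape. For other data it need not be the best linear rule, and minimizing the error rate directly is intractable in general. We determine the cost of dropping ellipticity, and which class pays it. We consider two classes in dimension $p$ whose densities are centrally symmetric negative powers of unknown convex functions, with tail index $\nu$. There are $n$ minority and $N$ majority observations. The benchmark is the best linear rule whose two error rates stay away from $0$ and $1/2$.

Let $\nu>1$ and $p\ge N^2$. Suppose that this rule is $s$-sparse, that the balanced rate satisfies curvature and regularity conditions, and that the sample sizes exceed $s\log p$ by logarithmic factors. If the classes have a common shape, the minimax excess balanced rate is of order $s\log p/n+(s\log p/N)^{2/3}$. The normal-theory rate therefore survives exactly when $N\gtrsim n^{3/2}(s\log p)^{-1/2}$. If the shapes may differ, the order is $(s\log p/n)^{2/3}$, regardless of $N$. We also find both minimax rates under an $L_1$ constraint, with no curvature condition. One polynomial-time method attains all four rates. For $0<\nu\le1$ we prove slower upper bounds.

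**Keywords:** balanced rate, convex measure, heavy-tailedness, high-dimensional classification, imbalanced data, minimax rate

## 1 Introduction

Medical classification problems often combine three difficulties. The predictors outnumber the subjects, their distributions have heavy tails, and the class of main interest is rare.

Sparse linear discriminant analysis (LDA) addresses the first. For normal classes of comparable size $n$ and fixed separation, its minimax excess error is of order $s\log p/n$ (Cai and Zhang, 2019). Heavy tails have been handled through elliptical models. Zhuang and Feng (2025) used spatial signs and obtained the rate $s(\log p/n)^{1/2}$ for comparable class sizes and bounded separation. Huang, Mai and Zeng (2026) treated all three difficulties. Their classifier SODA targets the balanced rate in a multiclass elliptical model, and has excess error $O\{(s^4\log p/n)^{1/6}\}$ under a fourth-moment condition.

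These methods relax the tails of the normal distribution but keep its contours, and the contours are what make Fisher's direction optimal. When they are not ellipsoids, the error of Fisher's direction can exceed that of the best linear rule by an arbitrarily large factor. The best rule then depends on the unknown shape of a $p$-dimensional density. Can it be learned efficiently when $p\gg n$, and must the scarce class supply the information about that shape?

In this paper, we answer both questions for two classes with symmetric convex distributions. The family includes all symmetric log-concave laws, all multivariate $t$ laws, and heavy-tailed laws whose contours are the spheres of any norm. We compete with linear rules whose two error rates stay away from $0$ and $1/2$. For tail index $\nu>1$, which permits infinite variance, and under the size conditions of Section 5, the minimax excess balanced rates are as follows.

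| | $s$-sparse rule, with curvature and regularity | $L_1$ complexity at most $B$ |
|---|---|---|
| Common shape | $s\log p/n+(s\log p/N)^{2/3}$ | $(B^2\log p/n)^{1/2}+(B^2\log p/N)^{2/5}$ |
| Unrestricted shapes | $(s\log p/n)^{2/3}$ | $(B^2\log p/n)^{2/5}$ |

In the first row, the terms in $n$ are unavoidable even for normal data with identity covariance. The whole cost of unknown contours thus falls on the majority class. The upper bounds are attained in polynomial time by a method that we call borderline discriminant analysis (BODA). The lower bounds hold for all classifiers, linear or not.

Several lines of work are related. Anderson and Bahadur (1962) found the best linear rules for normal classes with unequal covariances. For arbitrary distributions the problem is NP-hard (Guruswami and Raghavendra, 2009). Empirical error minimization has cube-root behavior (Kim and Pollard, 1990). Mukherjee et al. (2021) extended this to high dimensions, without an efficient algorithm, and Feng et al. (2022) gave an algorithm for a smoothed loss under restricted convexity conditions. Our geometric starting point is the convexity of floating bodies (Meyer and Reisner, 1991; Bobkov, 2010). It has been used for chance-constrained programs (Lagoa et al., 2005) and for computing halfspace depth (Anderson and Rademacher, 2020).

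BODA also draws on exponentiated gradient updates (Kivinen and Warmuth, 1997), restarts (Agarwal et al., 2012), and updates near the decision boundary (Zhang et al., 2020). Interpolating borderline observations (Han et al., 2005) and transferring majority variation to a minority class (Yin et al., 2019) are known heuristics. Our contributions are the four minimax rates and the update in Lemma 3. That update has bias $O(m^{-2})$ from $O(m)$ observations and needs no bandwidth.

## 2 Background

### 2.1 Notations

We write $\|\cdot\|_q$ for the $L_q$-norm and $\mathbf e_0,\dots,\mathbf e_p$ for the standard basis of $\mathbb R^{p+1}$. The standard normal density in any dimension is $\varphi$. Throughout, we fix $\nu>0$, $\gamma\in(0,1/8]$, and $a\in(1,2]$ with $a<1+\nu$. Put
$$L=\lceil1+1/\nu\rceil,\qquad \chi=1-1/a .$$
When $\nu>1$ we take $a=2$, so that $\chi=1/2$. Positive constants $c,C$ may change between lines. They depend only on $\nu,\gamma,a$ and, where it appears, the constant $M$ of Section 5.

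### 2.2 Convex distributions

A distribution on $\mathbb R^d$ is *$\nu$-convex* if it has density $V^{-(d+\nu)}$ for a convex function $V:\mathbb R^d\to(0,\infty]$. It is *symmetric* if $V(\boldsymbol\mu+\cdot)$ is even for some $\boldsymbol\mu$.

Log-concave densities are $\nu$-convex for every $\nu$. Other examples are the multivariate $t_\nu$ density and densities proportional to $(1+\|\boldsymbol x\|)^{-(d+\nu)}$ for any norm. Surjective affine maps preserve $\nu$-convexity, with the same $\nu$ (Borell, 1975). We need the following one-dimensional facts; compare Bobkov (2007).

**Lemma 1:** Let $Q$ be the quantile function of a $\nu$-convex distribution on $\mathbb R$, and let $\bar u=\min(u,1-u)$.

(i) If $[-\ell,\ell]$ has probability at least $\pi$, then $Q'(u)\le C_\pi\ell\,\bar u^{-1-1/\nu}$ and $|Q(u)|\le C_\pi\ell\,\bar u^{-1/\nu}$.

(ii) If the distribution is symmetric, then $1\le Q'(u)/Q'(u')\le(u'/u)^L$ for $0<u\le u'\le1/2$.

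## 3 Probabilistic Model And Best Linear Rule

For $Y\in\{1,2\}$ and $\mathbf X\in\mathbb R^p$, we assume that $\mathbf X\mid(Y=k)$ has density
$$f_k(\boldsymbol x)=V_k(\boldsymbol x-\boldsymbol\mu_k)^{-(p+\nu)},\qquad V_k\text{ even and convex}.\tag{1}$$
Both $\boldsymbol\mu_k$ and $V_k$ are unknown. The classes have a *common shape* if $V_1=V_2$. We observe independent samples of size $N$ from class 1 and size $n$ from class 2, where $2\le n\le N\le p$. The balanced rate of a classifier is the average of its two classwise error rates.

A vector $\boldsymbol\theta=(\theta_0,\mathbf w)$ defines the rule that predicts class 2 when $\theta_0+\mathbf w^\top\boldsymbol x>0$. Let $\mathbf Z_k=(-1)^k(1,\mathbf X)$, with $\mathbf X$ drawn from class $k$. Counting ties as errors, put
$$R_k(\boldsymbol\theta)=\Pr(\boldsymbol\theta^\top\mathbf Z_k\le0),\qquad R(\boldsymbol\theta)=\{R_1(\boldsymbol\theta)+R_2(\boldsymbol\theta)\}/2 .$$

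We call $\boldsymbol\theta$ *regular* if both error rates lie in $[2\gamma,1/2-2\gamma]$. For such a rule, let $d_k(\boldsymbol\theta)$ be the density of $\boldsymbol\theta^\top\mathbf Z_k$ at zero. For $B\ge1$, define the scale-invariant class
$$\Theta_B=\{\boldsymbol\theta\text{ regular}:\ \|\boldsymbol\theta\|_1\max_kd_k(\boldsymbol\theta)\le B\}.$$
A regular $s$-sparse unit vector with bounded $d_k$ belongs to $\Theta_B$ with $B$ of order $\sqrt s$.

For a common elliptical shape, the best linear rule is Fisher's rule, and it is optimal among all rules (Huang et al., 2026, Theorem 1). Otherwise Fisher's direction can be far from optimal. Take uniform distributions on translates of $[-1,1]^2$ centered at $\pm(b,1/2)$, and let $b\uparrow1$. The rule $x_1/(1-b)+2x_2>0$ has balanced rate $(1-b)/4\to0$. Fisher's direction $(b,1/2)$, with its best intercept, has balanced rate tending to $1/64$.

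The next lemma takes the place of Fisher's formula. Let $\mathbf X$ be symmetric and $\nu$-convex, and let $\mathbf Z=\pm(1,\mathbf X)$. For $\boldsymbol\theta$ with nonzero slope $\mathbf w$, write $F_{\boldsymbol\theta}$ and $Q_{\boldsymbol\theta}$ for the distribution and quantile functions of $\boldsymbol\theta^\top\mathbf Z$.

**Lemma 2:** Let $\boldsymbol\theta$ and $\boldsymbol\theta^*$ have nonzero slopes, and let $U=F_{\boldsymbol\theta}(\boldsymbol\theta^\top\mathbf Z)$.

(i) $\mathrm E(\boldsymbol\theta^{*\top}\mathbf Z\mid U=u)\ge Q_{\boldsymbol\theta^*}(u)$ for almost every $u<1/2$.

(ii) If $\Pr(|X_j|\le3)\ge1/2$, then $\mathrm E(|Z_j|^a\mid U=u)\le C$ for almost every $u\in[\gamma/4,1/2]$.

Part (i) concerns a rule whose error on a class is below $1/2$. It says that the centroid of the class on the decision boundary is classified correctly by every rule with a smaller error on that class. This is the convexity of floating bodies, which for $\nu>1$ follows from Bobkov (2010). We include a direct proof for all $\nu$. Part (ii) says that conditioning on a hyperplane gains one moment.

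## 4 Borderline Discriminant Analysis

### 4.1 Main procedure

**Working samples.** BODA has two versions.

- The *direct version* applies throughout model (1). Its working samples are the observed samples. We set $n_*=n$, $\zeta=0$ and $\boldsymbol\Delta=\mathbf 0$.
- The *borrowing version* requires a common shape. Split the majority sample into three parts of size $\lfloor N/3\rfloor$. Let $\widehat{\boldsymbol\mu}_1$ be the coordinatewise median of the first part, and $\widehat{\boldsymbol\mu}_2$ that of the minority sample. The second part is the working sample for class 1. The third part, shifted by $\widehat{\boldsymbol\mu}_2-\widehat{\boldsymbol\mu}_1$, is the working sample for class 2. We set $n_*=N$, $\zeta=C_0(\log p/n)^{1/2}$ for a large constant $C_0$, and $\boldsymbol\Delta=(\widehat{\boldsymbol\mu}_2-\widehat{\boldsymbol\mu}_1)-(\boldsymbol\mu_2-\boldsymbol\mu_1)$.

Given $\boldsymbol\Delta$, the signed working observations are independent copies of $\mathbf Z_1$ and of $\widehat{\mathbf Z}_2=\mathbf Z_2+(0,\boldsymbol\Delta)$.

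**Borderline update.** Given $\boldsymbol\theta$, take $m\ge L$ fresh signed observations from one class. Sort them by the score $\boldsymbol\theta^\top\mathbf Z$ as $\mathbf Z_{(1)},\dots,\mathbf Z_{(m)}$. If $\mathbf w=\mathbf 0$, sort by the first predictor coordinate instead. Let $J$ be the number of nonpositive scores, and put $r_-=\lceil\gamma m/2\rceil$ and $r_+=\lceil(1-\gamma)m/2\rceil$. Define
$$\mathbf G=\begin{cases}\mathbf 0,&J<r_-,\\ \text{the point of the segment }[\mathbf Z_{(J)},\mathbf Z_{(J+1)}]\text{ with score }0,&r_-\le J<r_+,\\ (4/\gamma)\,\mathbf Z_{(r_+)},&J\ge r_+.\end{cases}$$
Now take $L$ further observations. The update is $\mathbf g=\mathbf G$ if all of them have nonpositive scores, and $\mathbf g=\mathbf 0$ otherwise. In every case $\boldsymbol\theta^\top\mathbf g\le0$.

**Lemma 3:** Let $\mathbf Z$ be as in Lemma 2, with $\Pr(|X_j|\le3)\ge1/2$ for all $j$. Suppose that $\alpha=\Pr(\boldsymbol\theta^{*\top}\mathbf Z\le0)\in[\gamma,1/2-\gamma]$, and put $\kappa=\alpha^LQ'_{\boldsymbol\theta^*}(\alpha)$. For every $\boldsymbol\theta$ there is an event $\mathcal E$, of probability at least $1-Ce^{-cm}$, such that $\widetilde{\mathbf g}=\mathbf g\,I(\mathcal E)$ satisfies
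$$\mathrm E(\boldsymbol\theta^{*\top}\widetilde{\mathbf g})\ge\kappa\{\Pr(\boldsymbol\theta^\top\mathbf Z\le0)-\alpha-Cm^{-2}\},\qquad\max_j\mathrm E|\widetilde g_j|^a\le C.$$

Thus the negative update behaves like a subgradient of the error rate, although the error rate is not convex. Interpolation makes the bias second order. The $L$ extra observations make the bound linear in the current error, so that it can be averaged over iterations and classes.

**One round.** A round has a center $\boldsymbol\theta^\circ$, a radius $D$, a batch size $m$ and a length $T$. Put $\rho=2D\zeta$ and $\tau=(T/\log p)^{1/a}$. The constants $\kappa$ of the two classes are unknown, so we try all weights satisfying
$$\lambda_1+\lambda_2=1,\qquad \lambda_2/\lambda_1=\exp(i/m^2),\qquad i\in\mathbb Z,\ |i|\le m^2\log n_* .$$
For each pair of weights, using the same batches, repeat the following for $t=1,\dots,T$.

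1. Set $\boldsymbol\theta_t=\boldsymbol\theta^\circ+D\sum_{\mathbf v}\pi_t(\mathbf v)\mathbf v$. Here $\mathbf v$ ranges over $\pm\mathbf e_0,\dots,\pm\mathbf e_p$, and the probabilities satisfy $\pi_t(\mathbf v)\propto\exp(\tau^{-1}\sum_{l<t}\mathbf v^\top\overline{\mathbf g}_l)$.
2. Compute a borderline update $\mathbf g_{t1}$ for class 1 at $\boldsymbol\theta_t$, and an update $\mathbf g_{t2}$ for class 2 at $\boldsymbol\theta_t-\rho\mathbf e_0$.
3. Obtain $\overline{\mathbf g}_t$ by truncating each coordinate of $\lambda_1\mathbf g_{t1}+\lambda_2\mathbf g_{t2}$ to $[-\tau,\tau]$.

All the iterates are candidates. Using $mT$ fresh observations per class, the round returns the candidate that minimizes the empirical version of
$$\widetilde R(\boldsymbol\theta)=\{\Pr(\boldsymbol\theta^\top\mathbf Z_1\le0)+\Pr(\boldsymbol\theta^\top\widehat{\mathbf Z}_2\le\rho)\}/2 .$$
The margin $\rho$ prevents the rule from exploiting the error $\boldsymbol\Delta$. A round uses at most $3mT$ observations per class and $O(pn_*^3\log n_*)$ operations.

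### 4.2 Tuning parameter selection

To compete with $\Theta_B$, let
$$\eta_1=\{B(\log p/n_*)^\chi\}^{2/(2+\chi)} .$$
The *$L_1$ schedule* runs one round with $\boldsymbol\theta^\circ=\mathbf 0$, $D=1$, $m=\lceil\eta_1^{-1/2}\rceil$ and $T=\lfloor n_*/(9m)\rfloor$.

To estimate an $s$-sparse rule, let
$$\eta_2=\{s^{1/2}(\log p/n_*)^\chi\}^{2/(1+\chi)},\qquad m=\lceil\eta_2^{-1/2}\rceil,\qquad r_j=2^{-j},$$
and let $A$ be a large constant. The *sparse schedule* starts from $\boldsymbol\theta^{(0)}=\mathbf 0$. It runs rounds $j=0,1,\dots$ on fresh working observations as long as $r_j\ge A(m^{-1}+\sqrt s\,\zeta)$. The center of round $j$ keeps the $s$ coordinates of $\boldsymbol\theta^{(j)}$ that are largest in absolute value and sets the others to zero. The round uses
$$D=3\sqrt s\,r_j,\qquad T_j=\big\lceil(\sqrt{As}/r_j)^{1/\chi}\log p\big\rceil .$$
Its output, scaled to unit Euclidean length, is $\boldsymbol\theta^{(j+1)}$.

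In both schedules, $\widehat{\boldsymbol\theta}$ denotes the last output. For $\nu>1$,
$$\eta_1=(B^2\log p/n_*)^{2/5},\qquad\eta_2=(s\log p/n_*)^{2/3}.$$

## 5 Theory

We use three assumptions, where $M\ge1$ is a constant.

**(A1)** $\Pr(|X_j|\le2\mid Y=k)\ge1/2$ for all $j$ and $k$.

**(A2)** There is a regular $s$-sparse unit vector $\boldsymbol\theta^*$ such that $R(\boldsymbol\theta)-R(\boldsymbol\theta^*)\ge M^{-1}\|\boldsymbol\theta-\boldsymbol\theta^*\|_2^2$ for all unit vectors $\boldsymbol\theta$. Moreover, for all $\boldsymbol\theta$ and $k$,
$$\Pr\{I(\boldsymbol\theta^\top\mathbf Z_k\le0)\ne I(\boldsymbol\theta^{*\top}\mathbf Z_k\le0)\}\le M\|\boldsymbol\theta-\boldsymbol\theta^*\|_2 .$$

**(A3)** The gradient of $R_2$ is $M$-Lipschitz within Euclidean distance $1/M$ of $\boldsymbol\theta^*$. Also, $\Pr(|\boldsymbol\theta^\top\mathbf Z_2|\le t)\le Mt$ for all unit vectors $\boldsymbol\theta$ and all $t>0$.

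Assumption (A1) fixes the units in which $B$ and $M$ are measured. Conditions like (A2) are usual in cube-root problems (Mukherjee et al., 2021). Assumption (A3) controls the effect of a small error in the minority center.

In the next two theorems, we use either the direct version under (1), or the borrowing version under (1) with a common shape.

**Theorem 1:** Assume (A1) and that $\Theta_B$ is nonempty. Suppose that $\eta_1\log^2n_*\le c$ and $B\zeta\le c$ for a sufficiently small $c$. With probability at least $1-C/n_*$, the $L_1$ schedule satisfies
$$R(\widehat{\boldsymbol\theta})-\inf_{\Theta_B}R\le C(\eta_1+B\zeta).$$

Theorem 1 needs no eigenvalue, curvature or uniqueness condition.

**Theorem 2:** Assume (A1) and (A2), and for the borrowing version also (A3). Suppose that $\eta_2\log^2n_*\le c$ and $s\zeta^2\le c$ for a sufficiently small $c$. With probability at least $1-C/n_*$, the sparse schedule satisfies
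$$R(\widehat{\boldsymbol\theta})-R(\boldsymbol\theta^*)+\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2^2\le C(\eta_2+s\zeta^2).$$

In the borrowing version, the minority term $s\zeta^2\asymp s\log p/n$ has the same order for every tail index, including those for which the predictors have no mean.

For the converse, define
$$\mathcal M_B=\inf_{\widehat\delta}\sup\Big\{\mathrm ER(\widehat\delta)-\inf_{\Theta_B}R\Big\},\qquad\mathcal M_s=\inf_{\widehat\delta}\sup\{\mathrm ER(\widehat\delta)-R(\boldsymbol\theta^*)\}.$$
The infima run over all classifiers. The first supremum runs over models (1) that satisfy (A1) and have $\Theta_B\neq\emptyset$. The second runs over those that satisfy (A1)–(A3). A superscript "com" restricts the supremum to a common shape.

**Theorem 3:** There are positive absolute constants $c,\gamma_0,M_0,B_0,p_0$ with the following property. Let $\gamma\le\gamma_0$, $M\ge M_0$ and $p\ge\max(p_0,N^2)$. If $s\ge3$ and $s\log p\le n$, then
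$$\mathcal M_s^{\rm com}\ge c\Big\{\frac{s\log p}n+\Big(\frac{s\log p}N\Big)^{2/3}\Big\},\qquad\mathcal M_s\ge c\Big(\frac{s\log p}n\Big)^{2/3}.$$
If $B\ge B_0$ and $B^2\log p\le n$, then
$$\mathcal M_B^{\rm com}\ge c\Big\{\Big(\frac{B^2\log p}n\Big)^{1/2}+\Big(\frac{B^2\log p}N\Big)^{2/5}\Big\},\qquad\mathcal M_B\ge c\Big(\frac{B^2\log p}n\Big)^{2/5}.$$
The bounds already hold for log-concave classes. The terms in $n$ of the common-shape bounds already hold for normal classes with identity covariance.

The failure probabilities in Theorems 1 and 2 are at most a constant times the stated bounds. Those bounds therefore hold in expectation, which gives the following.

**Corollary 1:** Let $\nu>1$. Under the conditions of Theorem 3 and the size conditions of the corresponding upper bound, the four rates in Section 1 are minimax, and BODA attains them. In particular, $\mathcal M_s^{\rm com}\asymp s\log p/n$ if and only if $N\gtrsim n^{3/2}(s\log p)^{-1/2}$.

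## 6 Discussion

Within model (1), ellipticity is not needed for efficient sparse classification. Under the conditions of Corollary 1, it is also not needed for the normal-theory rate, provided that the classes share a shape and the majority sample is large enough. The common shape is what makes majority data useful, since the rates without it do not depend on $N$.

Our results are limited to two centrally symmetric classes. We do not know whether the exponents for $\nu\le1$ are optimal. The schedules use $B$ or $s$ and the model constants, and we have not studied their numerical performance.

## Supplementary Materials

### S.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write the density as $f=v^{-(1+\nu)}$ and put $h(u)=v\{Q(u)\}^{-\nu}$. Then $Q'=h^{-(1+1/\nu)}$, and $h'=-\nu v'(Q)$ almost everywhere. Hence $h$ is positive and concave on $(0,1)$.

Concavity gives $h(u)\ge\bar u\sup h$. Since $\sup f\ge\pi/(2\ell)$, the bound on $Q'$ follows. Some $u_0\in[\pi/2,1-\pi/2]$ has $|Q(u_0)|\le\ell$, and integrating from $u_0$ bounds $Q$.

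In the symmetric case, $h$ is nondecreasing on $(0,1/2]$ and $h(u)/u$ is nonincreasing. This proves (ii). ∎

**Proof of Lemma 2(i).** The intercepts and the center cancel, so only two centered projections matter. If they are proportional, the claim reads $bt\ge|b|t$ for $t\le0$. Otherwise we may take $p=2$ and $f=V^{-\beta}$, where $\beta=2+\nu$ and $V$ is even, convex and lower semicontinuous.

*Step 1: reduction to an integral inequality.* Suppose first that $V$ is smooth, with $V\asymp1+\|\boldsymbol x\|_2^2$ and $\|\nabla V\|_2\lesssim1+\|\boldsymbol x\|_2$. Fix $u<1/2$, and let $H(\mathbf w)>0$ be the $(1-u)$-quantile of $\mathbf w^\top\mathbf X$.

In linear coordinates $(W_1,W_2)$ with density $f(t,x)$, the corresponding quantile $q(z)$ of $W_1+zW_2$ solves
$$\int\!\!\int_{q(z)-zx}^\infty f(t,x)\,dt\,dx=u .$$
The growth conditions permit two differentiations under the integral. Thus $H$ is twice continuously differentiable away from zero, and
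$$\nabla H(\mathbf w)=\mathrm E\{\mathbf X\mid\mathbf w^\top\mathbf X=H(\mathbf w)\}.$$

Given $\mathbf w$, choose $W_1=\mathbf w^\top\mathbf X/H(\mathbf w)$. Subtract a multiple of $W_1$ from $W_2$ so that $\int xf(1,x)\,dx=0$. Then $q(0)=1$, $q'(0)=0$, and $q''(0)$ has the sign of
$$\mathcal I=-\int x^2\,\partial_tf(1,x)\,dx .$$
The Hessian of the homogeneous function $H$ annihilates $\mathbf w$. So $H$ is convex once we show that $\mathcal I\ge0$.

*Step 2: the inequality.* We match the two half-lines, in the spirit of Busemann (1949). Put $v(x)=V(1,x)$ and $g=v^{-\beta}$. For $x\ne0$, let $y=y(x)$ be the point of opposite sign with $\int_x^ytg(t)\,dt=0$.

This involution preserves the measure $|x|g(x)\,dx$. The behavior of $g$ at zero and at infinity gives $|y|\asymp|x|$. With $r=v(y)/v(x)$, differentiation gives $y'=-|x|r^\beta/|y|$.

Evenness and convexity of $V$ yield
$$v(y)=V(-1,-y)\ge v(x)-2\partial_tV(1,x)-(x+y)v'(x).$$
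Multiply by $\beta x^2v^{-\beta-1}$ and integrate. Integration by parts, whose boundary terms vanish, gives
$$\begin{aligned}2\mathcal I&\ge\int\{\beta x^2(1-r)g+x^2(x+y)g'\}\,dx\\&=\int\Big\{\beta|x|(1-r)-3|x|+2|y|+\frac{x^2r^\beta}{|y|}\Big\}|x|g\,dx .\end{aligned}$$
The weighted arithmetic–geometric mean inequality gives
$$\beta|x|r\le x^2r^\beta/|y|+|y|+(\beta-2)|x| .$$
Therefore $2\mathcal I\ge\int(|y|-|x|)|x|g\,dx=0$.

So $H$ is convex and homogeneous, which implies $\mathbf w^{*\top}\nabla H(\mathbf w)\le H(\mathbf w^*)$. Replacing $\mathbf X$ by $-\mathbf X$ gives the claim.

*Step 3: approximation.* For general $V$, integrability and convexity imply $V\ge b(1+\|\boldsymbol x\|_2)$ for some $b>0$. Take the infimal convolution of $V$ with $l\|\cdot\|_2$, smooth it with an even kernel of radius $l^{-2}$, and add $\|\boldsymbol x\|_2^2/l$.

For $l\ge b$, these functions satisfy the conditions of Step 1 and the same lower bound. They converge pointwise to $V$ as $l\to\infty$. Since $\beta>2$, dominated convergence applies to the densities on the plane, and to their masses and first moments on each line. After normalization, the quantile functions and conditional means converge, and the inequality passes to the limit. ∎

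**Proof of Lemma 2(ii).** The hypothesis gives $|\mu_j|\le3$. Put $W_1=\pm\mathbf w^\top(\mathbf X-\boldsymbol\mu)$, the centered score, and $W_2=X_j-\mu_j$. If these are proportional, Lemma 1(i) suffices. Otherwise let $f$ be their joint density. By Lemma 1(i), there is $\ell\le C$ with $\Pr(|W_2|>\ell)\le\gamma/16$.

The function $f_\ell(t)=\int_{-\ell}^\ell f(t,x)\,dx$ is proportional to a marginal of a symmetric $\nu$-convex law. It is therefore nondecreasing for $t<0$. Let $Q$ be the quantile function of $W_1$. For $u\in[\gamma/4,1/2)$,
$$f_\ell\{Q(u)\}\,\{Q(u)-Q(u/2)\}\ge u/2-\gamma/16\ge u/4 .$$
Lemma 1(ii) gives $Q(u)-Q(u/2)\le2^{L-1}uQ'(u)$. Hence
$$\Pr(|W_2|\le\ell\mid U=u)=f_\ell\{Q(u)\}Q'(u)\ge2^{-L-1}.$$
The conditional density of $W_2$ is a convex function raised to the power $-(2+\nu)$, so it is $(1+\nu)$-convex. Lemma 1(i), with $1+\nu$ in place of $\nu$, bounds its moment of order $a<1+\nu$. ∎

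### S.2 Proof of Lemma 3

Put $u=\Pr(\boldsymbol\theta^\top\mathbf Z\le0)$. The case $u=0$ is trivial. Let $U_{(1)}<\dots<U_{(m)}$ be the probability integral transforms of the sorting variable. They are uniform order statistics, and $J=\#\{i:U_{(i)}\le u\}$ almost surely, also when $\mathbf w=\mathbf 0$. Define
$$\mathcal E=\{U_{(r_-)}\ge\gamma/4,\ |U_{(r_+)}-(1-\gamma)/2|\le\gamma/4\}.$$
Hoeffding's inequality gives $\Pr(\mathcal E^c)\le Ce^{-cm}$. On $\mathcal E$, the observations entering $\mathbf G$ have levels in $[\gamma/4,1/2-\gamma/4]$. Their coefficients are bounded functions of the levels, so Lemma 2(ii) gives the moment bound.

Write $q=Q_{\boldsymbol\theta^*}$ and $\sigma=q'(\alpha)$. Since $q(\alpha)=0$, Lemma 1(ii), applied on either side of $\alpha$, gives
$$q(t)\ge\sigma(\alpha/t)^L(t-\alpha),\qquad0<t\le1/2.\tag{S1}$$
We now condition on the levels and work on $\mathcal E$.

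Suppose that $r_-\le J<r_+$. Let $b$ be the interpolation weight and $\Gamma=U_{(J+1)}-U_{(J)}$. Then
$$bQ_{\boldsymbol\theta}(U_{(J)})+(1-b)Q_{\boldsymbol\theta}(U_{(J+1)})=0=Q_{\boldsymbol\theta}(u).$$
By Lemma 1(ii), $\log Q'_{\boldsymbol\theta}$ and $\log q'$ are $C$-Lipschitz on $[\gamma/4,1/2]$. Expanding the display at $u$ gives
$$|bU_{(J)}+(1-b)U_{(J+1)}-u|\le C\Gamma^2 .$$
By Lemma 2(i), an expansion of $q$, and (S1), the conditional mean of $\boldsymbol\theta^{*\top}\mathbf G$ is at least
$$bq(U_{(J)})+(1-b)q(U_{(J+1)})\ge\sigma(\alpha/u)^L(u-\alpha)-C\sigma\Gamma^2 .$$

Suppose instead that $J\ge r_+$. Then $\alpha+\gamma/4\le U_{(r_+)}\le u$. The conditional mean is at least
$$(4/\gamma)\,q(U_{(r_+)})\ge\sigma(\alpha/u)^L\ge\sigma(\alpha/u)^L(u-\alpha).$$

The distance from $u$ to the nearest level on a given side exceeds $x$ with probability at most $(1-x)^m$. So the term $\Gamma^2$ contributes at most $Cm^{-2}$ in expectation. The last $L$ observations independently multiply the mean by $u^L$. Hence
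$$\mathrm E(\boldsymbol\theta^{*\top}\widetilde{\mathbf g})\ge\Pr(\mathcal E,\,J\ge r_-)\,\kappa(u-\alpha)-C\kappa m^{-2}.$$
If $u\le\alpha$, we may replace the probability by one. If $u>\alpha\ge\gamma$, it is at least $1-Ce^{-cm}$. ∎

### S.3 Analysis of one round

In the borrowing version, Lemma 1(i) shows that the quantile function of each predictor is $C$-Lipschitz on $[1/4,3/4]$. Hoeffding's inequality and a union bound then give $\|\boldsymbol\Delta\|_\infty\le\zeta\le1$ with probability at least $1-Cp^{-2}$. From now on we condition on such a $\boldsymbol\Delta$. Lemma 3 applies to both working classes.

**Proposition S1:** Let $\boldsymbol\theta^*=(\theta_0^*,\mathbf w^*)$ be regular, with $d_k(\boldsymbol\theta^*)\le\bar d$ and $\|\boldsymbol\theta^*-\boldsymbol\theta^\circ\|_1\le D$. Suppose that
$$\bar d\,|\mathbf w^{*\top}\boldsymbol\Delta|\le c,\qquad\bar d\,\|\boldsymbol\theta^*\|_1\le cn_*,\qquad m\ge C\log n_* ,\qquad 9mT\le n_*.$$
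Put $\alpha_1=R_1(\boldsymbol\theta^*)$ and $\alpha_2=\Pr(\boldsymbol\theta^{*\top}\widehat{\mathbf Z}_2\le0)$. Then $|\alpha_2-R_2(\boldsymbol\theta^*)|\le C\bar d\,|\mathbf w^{*\top}\boldsymbol\Delta|$. With probability at least $1-Cn_*^{-2}$, some candidate satisfies
$$\widetilde R(\boldsymbol\theta)\le\frac{\alpha_1+\alpha_2}2+Cm^{-2}+C\bar dD\Big\{\Big(\frac{\log p}T\Big)^\chi+\zeta\Big\}.$$

**Proof.** By Lemma 1(ii), the quantile function of $\boldsymbol\theta^{*\top}\mathbf Z_k$ has derivative at least $c/\bar d$ on $[\gamma,1/2-\gamma]$. This proves the first claim and shows that $\alpha_k\in[\gamma,1/2-\gamma]$. It also shows that the constants of Lemma 3 satisfy $\kappa_k\ge c/\bar d$.

By Lemma 2(ii), these quantile functions are bounded by $C\|\boldsymbol\theta^*\|_1$ on $[\gamma/4,1/2]$. Lemma 1(ii) then gives $\kappa_k\le C\|\boldsymbol\theta^*\|_1$. Thus $\kappa_1/\kappa_2\in[1/n_*,n_*]$, and the grid contains weights with
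$$\frac{\lambda_k\kappa_k}{\bar\kappa}=\frac12+O(m^{-2}),\qquad\text{where }\bar\kappa=\lambda_1\kappa_1+\lambda_2\kappa_2\ge c/\bar d .$$
Fix these weights and run the recursion with $\widetilde{\mathbf g}$ in place of $\mathbf g$. The two runs coincide with probability at least $1-CTe^{-cm}$, so it suffices to study the modified run.

Put $\xi_t=(\boldsymbol\theta^*-\boldsymbol\theta_t)^\top\overline{\mathbf g}_t$, and let $\mathrm E_t$ denote expectation given the earlier batches. We have $\|\boldsymbol\theta^*-\boldsymbol\theta_t\|_1\le2D$, $\boldsymbol\theta_t^\top\widetilde{\mathbf g}_{t1}\le0$ and $\boldsymbol\theta_t^\top\widetilde{\mathbf g}_{t2}\le4\rho/\gamma$. Truncation changes each coordinate mean by at most $C\tau^{1-a}$. Lemma 3 therefore gives
$$\mathrm E_t\xi_t\ge\bar\kappa\Big\{\widetilde R(\boldsymbol\theta_t)-\frac{\alpha_1+\alpha_2}2-Cm^{-2}\Big\}-CD(\zeta+\tau^{1-a}).\tag{S2}$$

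Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to the successive normalizing constants of $\pi_t$. This gives the standard bound
$$\sum_t\xi_t\le D\Big\{\tau\log(2p+2)+\tau^{-1}\sum_tS_t\Big\},\qquad S_t=\sum_{\mathbf v}\pi_t(\mathbf v)(\mathbf v^\top\overline{\mathbf g}_t)^2 .$$
Each truncated coordinate has conditional second moment at most $C\tau^{2-a}$. Hence
$$0\le S_t\le\tau^2,\quad\mathrm E_tS_t\le C\tau^{2-a},\quad|\xi_t|\le2D\tau,\quad\mathrm E_t\xi_t^2\le CD^2\tau^{2-a}.$$

We use the inequality of Freedman (1975). A martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $C(\sqrt{vx}+bx)$ with probability at most $e^{-x}$. Since $T=\tau^a\log p$, with probability at least $1-2p^{-2}$,
$$\sum_tS_t\le C\tau^2\log p,\qquad\sum_t\mathrm E_t\xi_t\le\sum_t\xi_t+CD\tau\log p .$$
Consequently,
$$T^{-1}\sum_t\mathrm E_t\xi_t\le CD\tau^{1-a}=CD(\log p/T)^\chi .$$
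Averaging (S2) over $t$ completes the proof. ∎

### S.4 Proofs of Theorems 1 and 2

The size conditions force $n_*$ to be large and $m\ge C\log n_*$. Each round has at most $Cn_*^3$ candidates.

**Proof of Theorem 1.** Choose $\boldsymbol\theta^*\in\Theta_B$ whose balanced rate is within $\eta_1$ of the infimum, and scale it so that $\|\boldsymbol\theta^*\|_1=1$. Since $B\le Cn_*^{1/2}$ and $|\mathbf w^{*\top}\boldsymbol\Delta|\le\zeta$, Proposition S1 applies with $\bar d=B$. The schedule gives $m^{-2}+B(\log p/T)^\chi\le C\eta_1$. So some candidate has
$$\widetilde R(\boldsymbol\theta)\le R(\boldsymbol\theta^*)+C(\eta_1+B\zeta).$$
By Hoeffding's inequality, with probability at least $1-Cn_*^{-2}$, validation adds at most $C(\log n_*/n_*)^{1/2}\le C\eta_1$. Finally, every candidate has $|\mathbf w^\top\boldsymbol\Delta|\le\zeta\le\rho$, so $R(\boldsymbol\theta)\le\widetilde R(\boldsymbol\theta)$. ∎

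**Proof of Theorem 2.** Let $\mathcal A$ be the support of $\mathbf w^*$, and put $\epsilon=\sqrt s\,\zeta$. Define a linear map $\mathbf P$ and a scale-invariant risk $R^\dagger$ by
$$\mathbf P\boldsymbol\theta=\boldsymbol\theta+(\mathbf w_{\mathcal A}^\top\boldsymbol\Delta_{\mathcal A})\mathbf e_0,\qquad R^\dagger(\boldsymbol\theta)=\{R_1(\boldsymbol\theta)+R_2(\mathbf P\boldsymbol\theta)\}/2 .$$
The spectral norm of $\mathbf P-\mathbf I$ is at most $\epsilon$, and $R^\dagger(\boldsymbol\theta^*)=(\alpha_1+\alpha_2)/2$.

*Step 1: the center error on $\mathcal A$.* We claim that
$$R^\dagger(\boldsymbol\theta)-R^\dagger(\boldsymbol\theta^*)\ge\tfrac12\{R(\boldsymbol\theta)-R(\boldsymbol\theta^*)\}-C_1\epsilon^2.\tag{S3}$$
This is trivial in the direct version. In the borrowing version, let $\boldsymbol\theta$ be a unit vector and put $d=\|\boldsymbol\theta-\boldsymbol\theta^*\|_2$.

Assumption (A2) gives $\|\nabla R_2(\boldsymbol\theta^*)\|_2\le M$. By the first part of (A3), the gradient of $R^\dagger-R$ has norm at most $C\epsilon$ on the segment from $\boldsymbol\theta^*$ to $\boldsymbol\theta$ whenever $d\le1/(2M)$. By the second part, $|R^\dagger-R|\le M\epsilon$ on the unit sphere, which covers $d>1/(2M)$. In both cases,
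$$|(R^\dagger-R)(\boldsymbol\theta)-(R^\dagger-R)(\boldsymbol\theta^*)|\le C\epsilon d\le d^2/(2M)+C_1\epsilon^2 .$$
Now (A2) gives (S3). It also holds at $\boldsymbol\theta=\mathbf 0$, where both risks equal one.

*Step 2: the center error off $\mathcal A$.* Suppose inductively that $\|\boldsymbol\theta^{(j)}-\boldsymbol\theta^*\|_2\le r_j$, which is true for $j=0$. The thresholded center is within $2r_j$ of $\boldsymbol\theta^*$, and their difference is $2s$-sparse. Thus $\|\boldsymbol\theta^\circ-\boldsymbol\theta^*\|_1\le D$.

Every candidate then has $|\mathbf w_{\mathcal A^c}^\top\boldsymbol\Delta_{\mathcal A^c}|\le2D\zeta=\rho$. Consequently,
$$I(\boldsymbol\theta^\top\widehat{\mathbf Z}_2\le\rho)\ge I\{(\mathbf P\boldsymbol\theta)^\top\mathbf Z_2\le0\}.\tag{S4}$$
Put $\mathcal L(\boldsymbol\theta)=\widetilde R(\boldsymbol\theta)-R^\dagger(\boldsymbol\theta^*)+(C_1+1)\epsilon^2$. By (S3),
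$$\mathcal L(\boldsymbol\theta)\ge(\widetilde R-R^\dagger)(\boldsymbol\theta)+\tfrac12\{R(\boldsymbol\theta)-R(\boldsymbol\theta^*)\}+\epsilon^2.\tag{S5}$$
All three terms on the right are nonnegative.

*Step 3: validation.* Compare the validation loss of a candidate with the loss of $\boldsymbol\theta^*$ at margin zero. By (S4) and (A2), in either class the two losses differ with probability at most
$$2(\widetilde R-R^\dagger)(\boldsymbol\theta)+M(d+2\epsilon),$$
where $d$ is the distance from the normalized candidate to $\boldsymbol\theta^*$. By (S5) and (A2), this is at most $C\mathcal L(\boldsymbol\theta)^{1/2}$. The last bound also holds for the zero candidate.

Put $x=\log p/(mT_j)$. By Bernstein's inequality, with probability at least $1-Cp^{-2}$, every empirical loss difference is within
$$C\{\mathcal L(\boldsymbol\theta)^{1/4}x^{1/2}+x\}\le\mathcal L(\boldsymbol\theta)/3+Cx^{2/3}$$
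of its mean. The selected candidate therefore satisfies $\mathcal L\le2\min\mathcal L+Cx^{2/3}$.

*Step 4: contraction.* Perturbing the intercept in (A2) shows that $d_k(\boldsymbol\theta^*)\le M$. Also $|\mathbf w^{*\top}\boldsymbol\Delta|\le\epsilon$ and $\|\boldsymbol\theta^*\|_1\le\sqrt s\le Cn_*^{1/2}$. So Proposition S1 applies.

The schedule gives $m^{-1}+\epsilon\le r_j/A$ and $x\le r_j^3/A^2$. Hence the selected candidate satisfies
$$\mathcal L\le C\big(m^{-2}+r_j^2/\sqrt A+r_j\epsilon+\epsilon^2+x^{2/3}\big)\le Cr_j^2/\sqrt A,$$
where $C$ does not depend on $A$. For large $A$, (S5) bounds its excess balanced rate by $r_j^2/(4M)$. The candidate is therefore nonzero, and (A2) gives $\|\boldsymbol\theta^{(j+1)}-\boldsymbol\theta^*\|_2\le r_{j+1}$.

For small $c$ there is at least one round, and there are $O(\log n_*)$ in all. The last has $r_j<2A(m^{-1}+\epsilon)$, which gives the stated bound. The number of working observations used per class is
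$$3m\sum_jT_j\le Cm\,(m\sqrt{s/A})^{1/\chi}\log p\le Cn_*/A\le n_*/3 .\qquad∎$$

### S.5 Proof of Theorem 3

All constants in this section are absolute. Write $\boldsymbol x=(x_1,\mathbf y)$ with $\mathbf y\in\mathbb R^{p-1}$.

*Step 1: a hidden direction.* Let $S$ be a uniformly random subset of the coordinates of $\mathbf y$, of size $s_0\le\sqrt p$. Put $\mathbf v=s_0^{-1/2}\mathbf 1_S$. Given the data, let $\mathbf v'$ be an independent draw from the posterior, with support $S'$.

Suppose that the mutual information between $\mathbf v$ and the data is at most $\mathcal J$. The same bound then holds between $\mathbf v$ and $\mathbf v'$. For independent $S$ and $S'$, comparison with sampling with replacement (Hoeffding, 1963) gives
$$\mathrm E\{(p-1)/s_0\}^{|S\cap S'|}\le2^{s_0}.$$
The variational inequality for relative entropy now yields, for large $p$,
$$\mathrm E(\mathbf v^\top\mathbf v')\le\frac{3(\mathcal J/s_0+1)}{\log p}.\tag{S6}$$
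The right side is below any prescribed constant if $\mathcal J/(s_0\log p)$ is small and $p$ is large.

*Step 2: a family of shapes.* For small $h>0$, let $g\propto e^{-W}$ be the even density with
$$W''(t)=1+h^{-1}I\{\,||t|-1|\le h\,\}.$$
Then $t\le W'(t)\le t+2$ for $t\ge0$. Uniformly in $h$, it follows that $g\le C\varphi$, $|g'|\le C$, and $g\ge c$ on $[-4,4]$. Let $G$ be the distribution function of $g$. Since $g/\varphi$ is nonincreasing in $|t|$, the number $R_0=G(-1)$ lies in $[c,0.16]$.

Since $W''\ge1$, the difference $g(x_1-1)-g(x_1+1)$ has the sign of $x_1$, and
$$|g(x_1-1)-g(x_1+1)|\ge c|x_1|\qquad(|x_1|\le3).\tag{S7}$$

Let $\psi$ be a smooth even function supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. Put $b(t)=\psi\{(t+1)/h\}-\psi\{(t-1)/h\}$. With $\varepsilon=c_0h$, define
$$f_{\mathbf v}(t,\mathbf y)=g(t)\varphi(\mathbf y)\{1+\varepsilon b(t)\tanh(\mathbf v^\top\mathbf y)\}.$$
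This is an even density with marginals $g$ and $\varphi$.

In a direction $(z_1,\mathbf z)$, the logarithm of the last factor has second derivative at most $Cc_0(z_1^2/h+h\|\mathbf z\|_2^2)$ in absolute value. That derivative vanishes unless $||t|-1|\le h$. So $f_{\mathbf v}$ is log-concave for small $c_0$.

Let class 2 have density $f_{\mathbf v}(x_1-1,\mathbf y)$. We consider two choices for class 1.

- For a common shape, use $f_{\mathbf v}(x_1+1,\mathbf y)$, and set $\iota=1$ and $n_*=N$.
- For unrestricted shapes, use $g(x_1+1)\varphi(\mathbf y)$, and set $\iota=0$ and $n_*=n$.

Both choices satisfy (1) and (A1). Bounding the relative entropy from the unperturbed model by the chi-square divergence gives
$$\mathcal J\le2n_*\varepsilon^2\int gb^2\le Cn_*h^3 .$$

*Step 3: a linear rule gains from knowing $\mathbf v$.* The rule $x_1+z(\mathbf y)>0$ has balanced rate
$$\mathrm E\big[\Psi\{z(\mathbf y)\}-\varepsilon\tanh(\mathbf v^\top\mathbf y)\,\Lambda\{z(\mathbf y)\}\big],\qquad\mathbf y\sim\varphi.\tag{S8}$$
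Here, with $K(t)=\int_{-\infty}^tgb$,
$$2\Psi(z)=G(z-1)+G(-z-1),\qquad2\Lambda(z)=\iota K(z-1)-K(-z-1).$$
We have $\Psi(0)=R_0$, $\Psi'(0)=0$ and $|\Psi''|\le C$, with $\Psi''\ge c$ on $[-1/2,1/2]$. Also $\Lambda'(0)\ge c$, $|\Lambda'|\le C$ and $|\Lambda''|\le C/h$.

For $z=t\,\mathbf v^\top\mathbf y$ with $t>0$, Taylor's formula bounds (S8) by $R_0+Ct^2-c\varepsilon t$. Take $t$ to be a small multiple of $\varepsilon$. This gives a linear rule $\boldsymbol\theta_{\mathbf v}$ with
$$R(\boldsymbol\theta_{\mathbf v})\le R_0-c_1\varepsilon^2.\tag{S9}$$
Its error rates are $R_0+O(h)$, so it is regular for small $\gamma_0$ and $h$. It belongs to $\Theta_B$ whenever $B\ge C(1+h\sqrt{s_0})$.

*Step 4: no classifier obtains this gain.* Let $\bar t(\mathbf y)$ be the posterior mean of $\tanh(\mathbf v^\top\mathbf y)$. The posterior expected balanced rate is minimized by comparing the two posterior mean densities. Their difference equals $\{g(x_1-1)-g(x_1+1)\}\varphi(\mathbf y)$ plus a perturbation. The perturbation is at most $C\varepsilon|\bar t(\mathbf y)|\varphi(\mathbf y)$ in absolute value and is supported in $|x_1|\le3$.

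By (S7), the minimizing rule differs from the rule $x_1>0$ only where $|x_1|\le C\varepsilon|\bar t(\mathbf y)|$. On that set, the density difference is at most $C\varepsilon|\bar t|\varphi$. The rule $x_1>0$ has balanced rate $R_0$ for every $\mathbf v$. Therefore every classifier satisfies
$$\mathrm ER(\widehat\delta)\ge R_0-C\varepsilon^2\,\mathrm E\!\int\bar t^{\,2}\varphi\ge R_0-C\varepsilon^2\,\mathrm E(\mathbf v^\top\mathbf v').$$
The last step uses
$$\int\tanh(\mathbf v^\top\mathbf y)\tanh(\mathbf v'^\top\mathbf y)\varphi(\mathbf y)\,d\mathbf y\le\mathbf v^\top\mathbf v',$$
which follows from the Hermite expansion of $\tanh$ because $\mathbf v^\top\mathbf v'\in[0,1]$.

When the bound in (S6) is small enough, comparison with (S9) gives an expected excess of at least $ch^2$.

*Step 5: verification of (A2) and (A3).* Parametrize the rules near $x_1>0$ by $z(\mathbf y)=\boldsymbol\xi^\top(1,\mathbf y)$. The Hessians of (S8) and of $R_2$ in $\boldsymbol\xi$ are bounded. By the Cauchy–Schwarz inequality, the smallest eigenvalue of the first is at least
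$$c-Cc_0-C\Pr\{|z(\mathbf y)|>1/2\}^{1/2}.$$
For small $c_0$, the balanced rate is therefore strongly convex on a fixed ball $\|\boldsymbol\xi\|_2\le c_2$.

Its gradient at zero has norm $O(\varepsilon)$, so its minimizer $\boldsymbol\xi^*$ in this ball has norm $O(\varepsilon)$. The risk is invariant under sign changes of the coordinates of $\mathbf y$ outside $S$. By uniqueness, the corresponding unit vector $\boldsymbol\theta^*$ is $(s_0+2)$-sparse. It is regular, and it satisfies (S9).

Now consider any unit vector $\boldsymbol\theta=(\theta_0,\theta_1,\mathbf u)$. By (S7), its excess over $R_0$ in the unperturbed model is at least
$$c\iint_{|x_1|\le1}|x_1|\;I\{\text{the rule differs from }x_1>0\}\,\varphi(\mathbf y)\,dx_1\,d\mathbf y .$$
This is a continuous function of $(\theta_0,\theta_1,\|\mathbf u\|_2)$ that does not depend on $h$ or $p$. It vanishes only at $(0,1,0)$, so it is bounded below for rules outside the ball above. The perturbation changes every risk by at most $\varepsilon$. Quadratic growth therefore holds on the whole sphere for small $h$.

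The conditional density of $x_1$ given $\mathbf y$ is bounded. This gives the disagreement bound in (A2) near $\boldsymbol\theta^*$, and that bound is trivial elsewhere. The Hessian bound gives the first part of (A3).

For the second part, the density of class 2 is at most $C$ times that of the centered normal law with covariance $\mathrm{diag}(2,1,\dots,1)$. Under this law, the score of a unit vector has density at most $C$ on $[-1/2,1/2]$.

*Step 6: the minority terms.* Let both classes be normal with identity covariance, with centers $(-1,\mathbf 0)$ and $(1,\omega\mathbf v)$, where $0<\omega\le1/2$. Then $\mathcal J\le n\omega^2/2$. The log likelihood ratio is
$$2x_1+\omega\mathbf v^\top\mathbf y-\omega^2/2 .$$
So the optimal rule is linear, regular and $(s_0+2)$-sparse. It lies in $\Theta_B$ when $B\ge C(1+\omega\sqrt{s_0})$.

A rotation and a bounded translation move the centers to $(\pm b_0,\mathbf 0)$ with $b_0\in[1,2]$. The argument of Step 5, with $g=\varphi$ and $\varepsilon=0$, then verifies (A2) and (A3).

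Suppose that $\mathbf v^\top\mathbf v'\le1/2$. The set
$$\{|x_1|\le\omega/8,\ \ \mathbf v^\top\mathbf y\in[1,2],\ \ \mathbf v'^\top\mathbf y\in[-2,-1]\}$$
has probability at least $c\omega$ under class 1. On it, the log likelihood ratios for $\mathbf v$ and $\mathbf v'$ have opposite signs and magnitudes at least $\omega/2$. Hence the excess rates of any classifier under $\mathbf v$ and under $\mathbf v'$ sum to at least $c\omega^2$.

The vectors $\mathbf v$ and $\mathbf v'$ are exchangeable given the data. If the bound in (S6) is at most $1/4$, the expected excess is therefore at least $c\omega^2$.

*Step 7: choice of parameters.* For the sparse bounds, take
$$s_0=s-2,\qquad h=c_3(s\log p/n_*)^{1/3},\qquad\omega=c_3(s\log p/n)^{1/2}.$$
For the $L_1$ bounds, take
$$h=c_3(B^2\log p/n_*)^{1/5},\qquad\omega=c_3(B^2\log p/n)^{1/4},$$
with $s_0=\lceil c_4B^2/h^2\rceil$ in Steps 2–4 and $s_0=\lceil c_4B^2/\omega^2\rceil$ in Step 6.

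A small $c_4$ and a large $B_0$ ensure membership in $\Theta_B$. A small $c_3$ then makes $h$, $\omega$ and $\mathcal J/(s_0\log p)$ as small as required. In every case, $s_0\le1+CN/\log p\le\sqrt p$ for large $p$.

The lower bounds $ch^2$ and $c\omega^2$ are the terms in the theorem. For a common shape both apply, and their maximum is at least half their sum. ∎
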